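# A SHORT PROOF OF THE CONVERGENCE RATES OF IMPUTED FACTOR REGRESSION FOR BLOCK-WISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Imputed factor regression fills in missing blocks using the principal components of the completely observed subjects, and then extracts principal components from the completed matrix. Zhang, Tang and Qu (2020) state convergence rates for the imputed values, factors and loadings, and consistency of the resulting regression. We give a short, self-contained proof of all three conclusions. One perturbation lemma is applied twice, which is possible because its hypotheses are preserved by imputation. We assume fixed numbers of factors and missing patterns, a growing group of complete subjects, strong factors on each growing set of observed features, and weakly dependent errors. The rates take their published form when every pattern observes at least a constant multiple of $\min(n_1,q)$ features, where $n_1$ counts the complete subjects and $q$ the features. A Gaussian example shows that the published rates fail without this requirement.

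**Key words and phrases:** Block-wise missing data, convergence rate, data imputation, factor model, matrix perturbation, principal component.

## 1. Introduction

Factor models let the observed features of a subject supply information about those that were not measured. Zhang, Tang and Qu (2020) exploit this for multi-source data with missing blocks. They estimate the loadings from the complete subjects, impute by least squares, and regress the response on the principal components (PC) of the completed matrix. Their central result, Theorem 2, gives the rates of the final factor and loading estimators. Their Theorem 1 gives the imputation rate, and their Theorem 3 gives consistency of the regression.

The PC theory for complete data was developed by Stock and Watson (2002), Bai and Ng (2002) and Bai (2003), who expand the eigenvector equation into four error terms and bound each one. The simplest treatments that we know are those of Bai and Ng (2020, 2023). They use matrix norms, the limit of the cross-product of the true and estimated factors, several equivalent rotation matrices, and assumed rates for quadratic expressions in the errors.

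Imputation adds a difficulty, because the imputed entries share estimation errors with one another and depend on the observed errors. Cahan (2013) studies monotone missing patterns. Bai and Ng (2021) and Cahan, Bai and Ng (2023) split the imputation error into two leading terms and a remainder, and carry these through a new PC expansion. The latter paper is the closest to our setting, since its imputation is the transpose of the one studied here. Yan and Wainwright (2024) analyze a related estimator under Gaussian noise by a leave-one-block-out argument. These works also obtain limiting distributions, which we do not.

We show that the rates require no second expansion. We attach a weight $a_t$ to each subject and a weight $b_i$ to each feature, and prove that the imputation error in cell $(t,i)$ is at most a small multiple of $a_tb_i$. Any matrix with such a product bound satisfies the same five inequalities as the original noise. A single lemma therefore covers both PC steps.

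The lemma starts from the two least squares equations for PC, which Bai and Ng (2020, 2023) also use. It solves the two resulting inequalities together, an idea that goes back to Wedin (1972). Our contribution is the weighted formulation that is preserved by imputation. The proof needs no limit of a rotation matrix, no distinct eigenvalues, and no rate for the normalized spectral norm of the errors. Apart from elementary inequalities, it uses only Weyl's inequality.

The conditions (C1)–(C6) and the proofs of Zhang, Tang and Qu (2020) appear only in their online supplement, which was not available to us. We therefore prove their conclusions, with the same estimators, rotation matrix and rates, under conditions stated here, and we cannot claim a literal comparison of the two lists. Instead, we verify that our error conditions follow from the standard moment assumptions, and that our restriction on block sizes is necessary.

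Section 2 describes the model and the estimators. Section 3 states the conditions and results, and Section 4 discusses them. The Appendix contains all proofs.

## 2. Background

### 2.1. Data structure and notation

The $n\times q$ matrix $Z$ of screened features and the response vector $Y$ follow the model
$$
Z=W\Lambda^\top+e,\qquad Y=W\alpha+\varepsilon. \tag{2.1}
$$
Here $W$ is $n\times r$ with rows $w_t^\top$, $\Lambda$ is $q\times r$ with rows $\lambda_i^\top$, and $e$ has rows $e_t^\top$.

The subjects form groups $T_1,\ldots,T_k$ of sizes $n_1,\ldots,n_k$. Group $j$ observes a set $O_j$ of $q_j$ features, and the first group observes all $q$. A subscript $(j)$ selects the rows in $T_j$, and $\Lambda_{o(j)}$ consists of the rows of $\Lambda$ in $O_j$. Rows, columns and their parts, such as $e_{t\cdot}$, $e_{\cdot i}$, $e_{t,O_j}$ and $e_{T_j,i}$, are written as column vectors. The numbers $r$ and $k$ are fixed and known, while $n_1$ and every $q_j$ tend to infinity. Put
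$$
\delta_j=n_1^{-1/2}+q_j^{-1/2},\qquad \delta=\max_j\delta_j,
$$
so that $\delta_1\le\delta_j\le\delta\to0$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $s_r(\cdot)$ for the $r$th largest singular value. Weyl's inequality states that $|s_r(A+B)-s_r(A)|\le\|B\|$ (Horn and Johnson (2013, Sec. 7.3)).

The notation $x_{ti}\lesssim y_{ti}$ means that there is **one** random variable $\xi=O_p(1)$ such that, with probability tending to one, $x_{ti}\le\xi y_{ti}$ for **all** indices concerned. Such bounds may be multiplied, and summed over any set of indices. When we say that an inverse is $O_p(1)$, we include its existence with probability tending to one.

### 2.2. Imputed factor regression

The PC of an $m\times q$ matrix $X$ is the following triple $(\widehat F,\widehat L,V)$. The diagonal matrix $V$ contains the $r$ largest eigenvalues of $XX^\top/(mq)$ in decreasing order. The columns of $\widehat F/\sqrt m$ are corresponding orthonormal eigenvectors, and $\widehat L=X^\top\widehat F/m$. Thus
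$$
\widehat F^\top\widehat F=mI_r,\qquad \widehat L=X^\top\widehat F/m,\qquad \widehat FV=X\widehat L/q. \tag{2.2}
$$

The procedure of Zhang, Tang and Qu (2020) has three steps.

1. Let $\widetilde\Lambda$, with rows $\widetilde\lambda_i^\top$, be the PC loading matrix of $Z_{(1)}$.
2. For $j\ge2$ and $t\in T_j$, compute
$$
\widetilde w_t=(\widetilde\Lambda_{o(j)}^\top\widetilde\Lambda_{o(j)})^{-1}\widetilde\Lambda_{o(j)}^\top Z_{t,O_j}.
$$
Form $\widehat Z$ by keeping the observed entries and replacing each missing $Z_{ti}$ by $\widetilde\lambda_i^\top\widetilde w_t$.
3. Let $(\widehat W,\widehat\Lambda,\widehat V)$ be the PC of $\widehat Z$, and set $\widehat\alpha=\widehat W^\top Y/n$.

The rows of $\widehat W$ and $\widehat\Lambda$ are $\widehat w_t^\top$ and $\widehat\lambda_i^\top$, and the rotation matrix is
$$
H=(\Lambda^\top\Lambda/q)(W^\top\widehat W/n)\widehat V^{-1}.
$$

## 3. Theoretical Properties

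### 3.1. Regularity conditions

For $t\in T_j$ and $1\le i\le q$, define the weights
$$
\begin{aligned}
a_t&=\|w_t\|+q_j^{-1/2}\big(\|e_{t,O_j}\|+\|\Lambda_{o(j)}^\top e_{t,O_j}\|\big),\\
b_i&=\|\lambda_i\|+\sum_{l:\,i\in O_l}n_l^{-1/2}\big(\|e_{T_l,i}\|+\|W_{(l)}^\top e_{T_l,i}\|\big).
\end{aligned}\tag{3.1}
$$
They involve no estimators. We use the following conditions.

**(A1)** The inverses of $W^\top W/n$, $W_{(1)}^\top W_{(1)}/n_1$ and $\Lambda_{o(j)}^\top\Lambda_{o(j)}/q_j$, for $j=1,\ldots,k$, are $O_p(1)$.

**(A2)** $\|e\|=o_p(\sqrt{nq})$ and $\|e_{(1)}\|=o_p(\sqrt{n_1q})$.

**(A3)** Each $a_t$ and each $b_i$ is $O_p(1)$. For every $j$, $\sum_{t\in T_j}a_t^2\lesssim n_j$ and $\sum_{i\in O_j}b_i^2\lesssim q_j$.

**(A4)** $\min(n_1,q)\lesssim q_j$ for every $j$.

**(A5)** $\alpha$ is bounded, $\|\varepsilon\|=O_p(\sqrt n)$, and $\|W^\top\varepsilon\|=o_p(n)$.

Condition (A1) is the strong factor assumption, and (A2) and (A3) express weak dependence. Condition (A3) does not bound the largest weight. Condition (A4) holds, for example, if each data source contains a fixed fraction of the features.

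The missing mechanism enters only through these conditions. In particular, the sets $T_j$ may depend on the data. In that case limits are in probability, and $O_p(x)$ means $x\,O_p(1)$.

### 3.2. Convergence rates and consistency

The theorems are numbered as in Zhang, Tang and Qu (2020). Their rates are (3.3) and (3.5).

**Theorem 1.** *Under (A1)–(A3), for $t\in T_j$, $i\notin O_j$ and $j=2,\ldots,k$,*
$$
|\widetilde\lambda_i^\top\widetilde w_t-\lambda_i^\top w_t|\lesssim\delta_j a_tb_i. \tag{3.2}
$$
*If (A4) also holds, then for each such $t$ and $i$,*
$$
\widetilde\lambda_i^\top\widetilde w_t-\lambda_i^\top w_t=O_p\left\{\frac{\sqrt{q_j}}{\min(\sqrt{n_1q_j},\,q)}\right\}. \tag{3.3}
$$

Bound (3.2) holds for all missing cells at once. It is the only property of the imputation needed for the next result.

**Theorem 2.** *Under (A1)–(A3), $H$ and $H^{-1}$ are $O_p(1)$, and for $1\le t\le n$ and $1\le i\le q$,*
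$$
\|\widehat w_t-H^\top w_t\|\lesssim\delta a_t,\qquad \|\widehat\lambda_i-H^{-1}\lambda_i\|\lesssim\delta b_i. \tag{3.4}
$$
*If (A4) also holds, then for each $t$ and $i$,*
$$
\begin{aligned}
\widehat w_t-H^\top w_t&=O_p\{1/\min(\sqrt q,\sqrt{n_1})\},\\
\widehat\lambda_i-H^{-1}\lambda_i&=O_p\{1/\min(\sqrt q,\sqrt{n_1})\}.
\end{aligned}\tag{3.5}
$$

The relative growth of $n$, $n_1$ and $q$ is unrestricted, so the fraction of complete subjects may tend to zero. The regression step does not need (A4).

**Theorem 3.** *Under (A1)–(A3) and (A5),*
$$
\widehat\alpha-H^{-1}\alpha\xrightarrow{\ p\ }0,\qquad \widehat\alpha^\top\widehat w_t-\alpha^\top w_t\xrightarrow{\ p\ }0\quad\text{for each }t.
$$

### 3.3. Scope of the conditions

The next two propositions are not used in the proofs of the theorems. The first derives (A2) and (A3) from moment assumptions.

**Proposition 1.** *Let the groups and loadings be nonrandom. Suppose that, for a constant $M$ and all $t,i,j$,*
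$$
\|\lambda_i\|^2\le M,\quad \mathbb E\|w_t\|^2\le M,\quad \|\mathbb E\,e_te_t^\top\|\le M,\quad \mathbb E\|W_{(j)}^\top e_{T_j,i}\|^2\le Mn_j. \tag{3.6}
$$
*Then (A3) holds. Condition (A2) holds if, in addition, either*

*(a) the $e_t$ are independent with mean zero, and $\mathbb E\,e_{ti}^4\le M$ for all $t,i$; or*

*(b) $\sum_s|\mathbb E\,e_s^\top e_t|\le Mq$ for all $t$, and $\operatorname{Var}(e_s^\top e_t)\le Mq$ for all $s,t$.*

The last bound in (3.6) is automatic, after enlarging $M$, for independent subjects whose errors are centered and independent of their factors. Case (b) allows dependent subjects. Both (3.6) and (b) follow from the usual conditions of Bai (2003), in the form of Assumption A of Cahan, Bai and Ng (2023), imposed on the whole sample and on each group.

The second proposition shows that (A4) cannot be dropped.

**Proposition 2.** *Let $r=1$ and $\lambda_i=1$ for all $i$. Let the groups be nonrandom, and let all $w_t$ and $e_{ti}$ be independent standard normal variables. Then (A1)–(A3) hold. If (A4) fails, both (3.3) and (3.5) fail.*

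## 4. Discussion

The proof treats the completed matrix as another factor model, whose errors obey the same bounds as the original errors. The dependence created by imputation never has to be described. Indeed, the argument for (3.4) applies to any imputation rule whose errors about $\lambda_i^\top w_t$ are $\lesssim\delta a_tb_i$.

Because the bounds are simultaneous, they also give uniform rates. For example, if $\mathbb E\,a_t^\nu$ is uniformly bounded for some $\nu>0$, then $\max_ta_t=O_p(n^{1/\nu})$, and (3.4) gives $\max_t\|\widehat w_t-H^\top w_t\|=O_p(\delta n^{1/\nu})$.

We take the factor model for the screened features as given. The screening step, the choice of $r$, and iterative imputation without complete subjects lie outside the three theorems and are not treated here.

## Appendix: Proofs

Conditions (A1)–(A3) are assumed in Sections A.1 and A.2.

### A.1. A perturbation lemma

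Let $(F,m)$ be either $(W_{(1)},n_1)$ or $(W,n)$, and let $t$ range over the corresponding subjects. By (A3),
$$
\|F\|^2\le\sum_ta_t^2\lesssim m,\qquad \|\Lambda\|^2\le\sum_ib_i^2\lesssim q. \tag{A.1}
$$
Given a positive $\gamma=o_p(1)$, call an $m\times q$ matrix $U$ **$\gamma$-admissible** if $\|U\|=o_p(\sqrt{mq})$ and
$$
\begin{aligned}
\|U_{t\cdot}\|&\lesssim\sqrt q\,a_t,&\qquad \|\Lambda^\top U_{t\cdot}\|&\lesssim q\gamma a_t,\\
\|U_{\cdot i}\|&\lesssim\sqrt m\,b_i,&\qquad \|F^\top U_{\cdot i}\|&\lesssim m\gamma b_i.
\end{aligned}\tag{A.2}
$$
A sum of two $\gamma$-admissible matrices is $\gamma$-admissible.

**Lemma 1.** *Let $X=F\Lambda^\top+U$, where $U$ is $\gamma$-admissible, and let $(\widehat F,\widehat L,V)$ be the PC of $X$. Put*
$$
G=F^\top\widehat F/m,\qquad K=(\Lambda^\top\Lambda/q)GV^{-1}.
$$
*Then $G$, $K$ and their inverses are $O_p(1)$, and*
$$
\|\widehat F_{t\cdot}-K^\top w_t\|\lesssim\gamma a_t,\qquad \|\widehat L_{i\cdot}-G^\top\lambda_i\|\lesssim\gamma b_i,\qquad \|K^{-1}-G^\top\|\lesssim\gamma.
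$$

**Proof.** Weyl's inequality gives $s_r(X)\ge s_r(F)s_r(\Lambda)-\|U\|$, so $V^{-1}=O_p(1)$ by (A1). By (A.1) and admissibility, $G$ and $K$ are $O_p(1)$, $\|X\|\lesssim\sqrt{mq}$, and $\|X_{t\cdot}\|\lesssim\sqrt q\,a_t$.

Set $R=\widehat F-FK$ and $S=\widehat L-\Lambda G$. The last two equations of (2.2) become
$$
S=(U^\top FK+U^\top R)/m,\qquad R=(U\Lambda G+XS)V^{-1}/q. \tag{A.3}
$$
Write $\rho=\|R\|/\sqrt m$, $\sigma=\|S\|/\sqrt q$ and $\eta=\|U\|/\sqrt{mq}=o_p(1)$. Squaring and summing in (A.2) gives $\|U^\top F\|\lesssim m\gamma\sqrt q$ and $\|U\Lambda\|\lesssim q\gamma\sqrt m$. Taking norms in (A.3) therefore yields
$$
\sigma\lesssim\gamma+\eta\rho,\qquad \rho\lesssim\gamma+\sigma.
$$
Hence $\rho\le\xi(\gamma+\eta\rho)$ for some $\xi=O_p(1)$. Since $\xi\eta\le1/2$ with probability tending to one, we obtain $\rho\lesssim\gamma$, and then $\sigma\lesssim\gamma$.

Now read (A.3) one row at a time. By (A.2),
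$$
\|S_{i\cdot}\|\lesssim(\gamma+\rho)b_i\lesssim\gamma b_i,\qquad \|R_{t\cdot}\|\lesssim(\gamma+\sigma)a_t\lesssim\gamma a_t.
$$

Finally, $I_r-G^\top K=\widehat F^\top R/m$ has norm at most $\rho$, so $(G^\top K)^{-1}=I_r+O_p(\gamma)$. The remaining claims follow from $K^{-1}=(G^\top K)^{-1}G^\top$ and $(G^\top)^{-1}=K(G^\top K)^{-1}$. ∎

### A.2. Proofs of the theorems

**Proof of Theorem 1.** By (A2) and (3.1), $e_{(1)}$ is $\delta_1$-admissible. Apply Lemma 1 to $Z_{(1)}$ and put $B=\widetilde\Lambda G^{-1}$. Its rows $\beta_i^\top$ satisfy
$$
\|\beta_i-\lambda_i\|\lesssim\delta_1b_i,\qquad \|\beta_i\|\lesssim b_i. \tag{A.4}
$$

Fix $j\ge2$, abbreviate the subscript $o(j)$ to $o$, and let $D=B_o-\Lambda_o$. Squaring (A.4) and summing over $O_j$ gives $\|D\|\lesssim\delta_1\sqrt{q_j}$ and $\|B_o\|\lesssim\sqrt{q_j}$. By (A1) and Weyl's inequality, $\|(B_o^\top B_o)^{-1}\|\lesssim1/q_j$.

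Least squares predictions are unchanged by an invertible transformation of the regressors. Thus, for $t\in T_j$,
$$
\widetilde\lambda_i^\top\widetilde w_t=\beta_i^\top v_t,\qquad\text{where } v_t=(B_o^\top B_o)^{-1}B_o^\top Z_{t,O_j}.
$$
Substituting $Z_{t,O_j}=B_ow_t-Dw_t+e_{t,O_j}$ gives
$$
v_t-w_t=(B_o^\top B_o)^{-1}\big(\Lambda_o^\top e_{t,O_j}+D^\top e_{t,O_j}-B_o^\top Dw_t\big).
$$
The first term in parentheses has norm at most $\sqrt{q_j}\,a_t$, and the other two have norm $\lesssim q_j\delta_1a_t$. Hence $\|v_t-w_t\|\lesssim\delta_ja_t$, and by (A.4),
$$
|\beta_i^\top v_t-\lambda_i^\top w_t|\le\|\beta_i\|\,\|v_t-w_t\|+\|\beta_i-\lambda_i\|\,\|w_t\|\lesssim\delta_ja_tb_i.
$$
This is (3.2).

The rate in (3.3) equals $\max(n_1^{-1/2},\sqrt{q_j}/q)$. Under (A4), we have $q_j^{-1/2}\lesssim n_1^{-1/2}$ when $n_1\le q$, and $q_j^{-1/2}\lesssim\sqrt{q_j}/q$ otherwise. Since $a_tb_i=O_p(1)$, (3.3) follows. ∎

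**Proof of Theorem 2.** Write
$$
\widehat Z=W\Lambda^\top+e^\circ+\Delta.
$$
Here $e^\circ$ equals $e$ on the observed cells and zero elsewhere, while $\Delta_{ti}$ equals $\widetilde\lambda_i^\top\widetilde w_t-\lambda_i^\top w_t$ on the missing cells and zero elsewhere.

The matrix $e^\circ$ is a sum of $k$ submatrices of $e$ padded with zeros, so $\|e^\circ\|\le k\|e\|=o_p(\sqrt{nq})$. By (3.1),
$$
\|e^\circ_{t\cdot}\|+\|\Lambda^\top e^\circ_{t\cdot}\|\le\sqrt q\,a_t,\qquad \|e^\circ_{\cdot i}\|+\|W^\top e^\circ_{\cdot i}\|\le\sqrt n\,b_i.
$$
Since $\delta\ge\max(n^{-1/2},q^{-1/2})$, the matrix $e^\circ$ is $\delta$-admissible.

By (3.2), $|\Delta_{ti}|\lesssim\delta a_tb_i$. Summing squares over a row, a column and the whole matrix gives
$$
\|\Delta_{t\cdot}\|\lesssim\delta\sqrt q\,a_t,\qquad \|\Delta_{\cdot i}\|\lesssim\delta\sqrt n\,b_i,\qquad \|\Delta\|\lesssim\delta\sqrt{nq}.
$$
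Because $\|\Lambda\|\lesssim\sqrt q$ and $\|W\|\lesssim\sqrt n$, the matrix $\Delta$ is also $\delta$-admissible.

Lemma 1 therefore applies to $\widehat Z$, with $K=H$ and $G=W^\top\widehat W/n$. Together with $\|(G^\top-H^{-1})\lambda_i\|\lesssim\delta b_i$, it gives (3.4) and the bounds on $H$ and $H^{-1}$. Under (A4), $\delta\lesssim1/\min(\sqrt q,\sqrt{n_1})$, which gives (3.5). ∎

**Proof of Theorem 3.** Let $G=W^\top\widehat W/n$. The preceding proof gives $\|G^\top-H^{-1}\|\lesssim\delta$, and summing squares in (3.4) gives $\|\widehat W-WH\|\lesssim\delta\sqrt n$. By (A5),
$$
\widehat\alpha-H^{-1}\alpha=(G^\top-H^{-1})\alpha+H^\top W^\top\varepsilon/n+(\widehat W-WH)^\top\varepsilon/n=o_p(1).
$$
Since $\widehat w_t$ and $H^{-1}$ are $O_p(1)$ by Theorem 2,
$$
\widehat\alpha^\top\widehat w_t-\alpha^\top w_t=(\widehat\alpha-H^{-1}\alpha)^\top\widehat w_t+(H^{-1}\alpha)^\top(\widehat w_t-H^\top w_t)=o_p(1).\qquad∎
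$$

### A.3. Proofs of the propositions

**Proof of Proposition 1.** By (3.6),
$$
\mathbb E\|e_{t,O_j}\|^2\le Mq_j,\qquad \mathbb E\|\Lambda_{o(j)}^\top e_{t,O_j}\|^2\le M^2q_j,\qquad \mathbb E\|e_{T_j,i}\|^2\le Mn_j.
$$
Thus $\mathbb E\,a_t^2$ and $\mathbb E\,b_i^2$ are uniformly bounded, and Markov's inequality gives (A3).

Let $U$ be $e$ or $e_{(1)}$, with $m$ rows. Then $\|U\|^4\le\sum_{s,t}(e_s^\top e_t)^2$, where the sum is over those rows. In case (a), $\mathbb E\|e_t\|^4\le Mq^2$, and $\mathbb E(e_s^\top e_t)^2\le M^2q$ for $s\ne t$. In case (b), $\sum_s(\mathbb E\,e_s^\top e_t)^2\le M^2q^2$, and each variance is at most $Mq$. In both cases
$$
\mathbb E\|U\|^4=O(mq^2+m^2q)=o(m^2q^2),
$$
which gives (A2). ∎

**Proof of Proposition 2.** The law of large numbers gives (A1), and Proposition 1 gives (A2) and (A3). If (A4) fails, then $q_j=o\{\min(n_1,q)\}$ along a subsequence for some $j\ge2$. Along it, the rates in (3.3) and (3.5) are both $o(q_j^{-1/2})$.

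Take $t\in T_j$ and $i\notin O_j$. Given all observed entries of $Z$, the factor $w_t$ is normal with variance $1/(1+q_j)$. Every function $c$ of these entries therefore satisfies
$$
P\{|c-w_t|\le(1+q_j)^{-1/2}\}\le P\{|N(0,1)|\le1\}<0.7,
$$
so $c-w_t$ is not $o_p(q_j^{-1/2})$. Taking $c=\widetilde\lambda_i\widetilde w_t$ contradicts (3.3). By the first part of Theorem 2, $H$ and $H^{-1}$ are $O_p(1)$. Hence (3.5) would imply $\widehat\lambda_i\widehat w_t-w_t=o_p(q_j^{-1/2})$, which is also impossible. ∎
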